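# A conditional inapproximability proof and a nearly matching algorithm for bipartitioning wide sparse matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well the minimum communication volume of a sparse matrix bipartitioning can be approximated. Knigge and Bisseling proved that the exact problem is NP-complete. For a matrix with $m$ rows and $N$ nonzeros, a trivial split has volume at most $m+1$.

Fix any rational imbalance $\epsilon\in[0,1)$ and any $\delta>0$. Assuming the randomized Almost-Exponential Time Hypothesis, we prove that no polynomial-time algorithm can tell an optimal volume of at most $\min\{(\log m)^{3+\delta},(\log N)^{1+\delta}\}$ from one of at least $(1-o(1))m$. A gap of $(\log m)^{O(1)}$ against $(1-o(1))m$ already follows if, for a single $a>1/2$, 3SAT with $\nu$ clauses has no randomized algorithm of time $2^{O(\nu^a)}$. The hard matrices are wide: their number of columns is quasi-polynomial in $m$.

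We also give a randomized polynomial-time algorithm with approximation ratio $2+6m/\log N$. Under the first hypothesis, the exponent of $\log N$ in this ratio is best possible.

## 1 Introduction

When two processors multiply a sparse matrix by a vector, each should receive about half of the nonzeros. Every row or column that they share costs one data word of communication. Knigge and Bisseling [10] showed that minimizing this cost is NP-complete for every fixed imbalance. They also found that the best heuristic they tested comes within about 10% of the optimum on average.

Can any efficient partitioner give a useful guarantee on all matrices? We show that, under a worst-case assumption on 3SAT, it can do hardly better than cutting every row, even when an extremely good partitioning exists.

Let $A$ be an $m\times n$ matrix with $N$ nonzeros, and fix a rational $\epsilon\in[0,1)$. A *bipartitioning* colors each nonzero red or blue. It is *balanced* if each color is used at most $(1+\epsilon)N/2$ times. A row or column is *cut* if it contains both colors, and the *volume* is the number of cut rows and columns. We consider only matrices that have a balanced bipartitioning, and write $\mathrm{OPT}(A)$ for the least volume of one.

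If we list the nonzeros column by column and split the list in the middle, at most one column is cut. Hence
$$\mathrm{OPT}(A)\le m+1. \tag{1}$$

Our lower bounds use the randomized form of the Almost-Exponential Time Hypothesis (Almost-ETH) [11]. It says that for no $a<1$ can 3SAT with $\nu$ clauses be solved in randomized time $2^{O(\nu^a)}$. We make two contributions.

1. Under this hypothesis, polynomial-time algorithms cannot distinguish
$$\mathrm{OPT}(A)\le\min\{(\log m)^{3+\delta},(\log N)^{1+\delta}\}\qquad\text{from}\qquad \mathrm{OPT}(A)\ge(1-o(1))m .$$
With a larger power of $\log m$ as the first bound, the hypothesis is needed for only one exponent $a>1/2$ (Theorem 2.10).
2. Unconditionally, the ratio $2+6m/\log N$ can be achieved in randomized polynomial time (Theorem 3.3).

Both assumptions are stronger than $\mathrm P\ne\mathrm{NP}$. Also, our hard matrices have far more columns than rows, so we do not obtain a hardness factor polynomial in $N$.

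The closest earlier result is due to Papp, Anegg and Yzelman [13], who extended work of Räcke, Schwartz and Stotz [14]. They reduce Smallest $p$-Edge Subgraph to balanced hypergraph partitioning, and note that their bounds carry over to matrices. Their main statement assumes the Exponential Time Hypothesis, which was refuted in 2026 (see [11, Section 2.1]). Combined with Manurangsi's revised theorem [11], their reduction excludes the ratio $2^{(\log N)^{1-\delta}}$ under deterministic Almost-ETH. This leaves open whether the trivial ratio of about $m$ can be improved by a polynomial factor.

Larger gaps are known under average-case assumptions. Small polynomial factors for partitioning appear in [13, Corollary 4.2]. For Minimum $p$-Union, Chlamtáč, Dinitz and Makarychev [6] derive polynomial gaps, also in terms of the universe size, from the hypergraph Dense versus Random conjecture. Manurangsi, Rubinstein and Schramm [12] obtain an exponential gap for Densest $k$-Subhypergraph from a strong planted clique hypothesis.

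We borrow several ideas. Our reduction starts with the randomized graph product of Berman and Schnitger [2], as do [4, 12], at the subexponential scale of birthday repetition [1, 3, 11]. Passing from cliques to hyperedges to get an exponential gap follows [12]. Shrinking a universe by a disperser is in the spirit of Umans [15]. Forcing a choice of sets through the balance constraint follows [13, 14].

The main new step is a worst-case analysis of the product graph. Such graphs can contain large bicliques even for unsatisfiable formulas (compare [11, Appendix A]), so biclique counting does not apply. We show instead that the cliques of every moderately sized subgraph fit into few small sets.

Section 2 proves the lower bounds. Section 3 gives the algorithm, and Section 4 lists open problems.

## 2 Hardness results

### 2.1 Preliminaries

Logarithms are binary, $[h]=\{1,\dots,h\}$, and $\omega(G)$ is the size of a largest clique of $G$. Randomized algorithms may fail with probability $1/3$. We use the Chernoff bound in this form: a binomial variable with mean $\mu$ is at most $\mu/2$ with probability at most $e^{-\mu/8}$.

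For $0<a<1$, let $\mathrm{Hyp}(a)$ be the statement that no randomized algorithm decides 3SAT with $\nu$ clauses in time $2^{O(\nu^a)}$. *Randomized Almost-ETH* asserts $\mathrm{Hyp}(a)$ for all $a<1$. For the relation with the formulation by number of variables, see [11, Lemma 4].

We start from the PCP theorem of nearly linear size.

**Theorem 2.1** (Dinur [7]). *There are a constant $\sigma\in[\frac14,\frac13)$ and a polynomial-time algorithm that maps a 3CNF formula with $\nu$ clauses to a graph $G=(V,E)$ with $k\le\nu(\log\nu)^{O(1)}$ vertices, such that $\omega(G)=k/3$ if the formula is satisfiable, and $\omega(G)\le\sigma k$ otherwise.*

The theorem is usually stated for gap 3SAT, as in [11, Theorem 6]. The form above follows by the standard reduction to Clique, with three vertices per clause.

Our intermediate problem concerns set systems. For a list $F$ of subsets of $[h]$, possibly with repetitions, let $\mathrm{in}(C)$ be the number of members of $F$ contained in $C$.

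> **Minimum $p$-Union**
>
> **Input:** A list $F$ of nonempty subsets of $[h]$, and integers $p$ and $M$.
>
> **Question:** Is there a set $C\subseteq[h]$ with $|C|\le M$ and $\mathrm{in}(C)\ge p$?

Here is the plan. From $G$ we build a random graph $H$. If $\omega(G)=k/3$, a small vertex set of $H$ contains very many $d$-cliques. If $\omega(G)\le\sigma k$, even far larger vertex sets contain fewer. We attach a random set of rows to each vertex of $H$, and make a column for each $d$-clique. The balance constraint then forces us to cut all rows of many such columns.

**Constants.** Fix a rational $\kappa\in(\sigma,\frac13)$. Next fix an integer $c\ge2$ and a rational $\lambda\in(0,1]$ with
$$(ec)^{1/c}\,(\sigma+2/c)^{1-1/c}\le 2^{-4\lambda}\kappa. \tag{2}$$
This is possible because the left side tends to $\sigma$ as $c\to\infty$. Put $\theta=\lambda/32$.

**Parameters.** The reduction uses positive integers $\ell,d,b,h$, computable from $k$ in time polynomial in $k$. We call them *admissible* if
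$$\ell=o(k),\quad d\le k/\ell,\quad 2\le b\le h,\quad h\ge k,\quad \log h=o(\ell^2/k),\quad \log h=o(d\log b). \tag{3}$$
Throughout this section the parameters are admissible and $k$ is sufficiently large. Define
$$\tau=\lceil c^{c+1}k/\ell\rceil,\qquad g=\lceil4\tau/\theta\rceil,\qquad t=4cg,\qquad s=b(t+c),\qquad J=\lceil2s\kappa^{-\ell}\rceil .$$
The numbers $\tau,g,t$ are $\Theta(k/\ell)$ and tend to infinity. By (3), both $\log s$ and $\tau\log(h+1)$ are $o(\ell)$. Therefore
$$J\le2^{\lambda\ell}\kappa^{-\ell}\le2^{3\ell},\qquad (h+1)^\tau\le2^{\lambda\ell}. \tag{4}$$

### 2.2 Cliques in the product graph

For $Y\subseteq V$, let $\mathrm{com}(Y)$ be the set of vertices of $G$ that are equal or adjacent to every vertex of $Y$. Observe that $Y\cap\mathrm{com}(Y)$ is a clique.

**Definition 2.2.** Choose $\ell$-element subsets $T_1,\dots,T_J$ of $V$ independently and uniformly. The *product graph* $H$ has vertex set $[J]$. Distinct vertices $u,u'$ are adjacent if $T_u\subseteq\mathrm{com}(T_{u'})$, which is a symmetric condition.

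**Proposition 2.3.** *If $\omega(G)=k/3$, then $H$ has a clique of size $s$ with probability $1-o(1)$.*

*Proof.* Fix a clique of $G$ of size $k/3$. Each $T_u$ lies inside it with probability at least $(1/3-\ell/k)^\ell\ge\kappa^\ell$. The vertices $u$ for which this happens form a clique of $H$. Their number is binomial with mean at least $2s$, so it is below $s$ with probability at most $e^{-s/4}$. ∎

The other case takes more work. We first exclude a pattern in which a few of the sets $T_u$ confine many others to small parts of $V$.

**Definition 2.4.** A *configuration* consists of

- a set $X\subseteq V$;
- disjoint sets $S,U\subseteq[J]$ with $|U|\ge t/2$ and $|S|\le\min\{4\theta|U|,\,h\}$;
- for each $u\in U$, a set $\pi(u)\subseteq S$ with $|\pi(u)|\le\tau$.

For $u\in U$, put
$$Y_u=\bigcup_{u'\in\pi(u)}T_{u'},\qquad B_u=X\cap\mathrm{com}(Y_u).$$
The configuration *occurs* if $|B_u|\le(\sigma+2/c)k$ and $|T_u\setminus B_u|\le\ell/c$ for every $u\in U$.

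**Lemma 2.5.** *With probability $1-o(1)$, no configuration occurs.*

*Proof.* Fix $B\subseteq V$ with $|B|\le(\sigma+2/c)k$. Draw a uniform $\ell$-set $T$ one element at a time, and put $j=\lfloor\ell/c\rfloor$. If $|T\setminus B|\le\ell/c$, then some $\ell-j$ of the draws all land in $B$. Using $\binom\ell j\le(ec)^{\ell/c}$ and (2), we get
$$\Pr\big[\,|T\setminus B|\le\ell/c\,\big]\le\binom\ell j(\sigma+2/c)^{\ell-j}\le(2^{-4\lambda}\kappa)^\ell .$$

Now fix a configuration with $|U|=w$, and condition on the sets indexed by $S$. This determines every $B_u$, while the sets $T_u$ for $u\in U$ remain independent and uniform. So the configuration occurs with probability at most $(2^{-4\lambda}\kappa)^{\ell w}$.

We count the configurations with $|U|=w$ using (4).

- There are $2^k\le2^{\lambda\ell w/2}$ choices of $X$, since $w\ge g\ge128k/(\lambda\ell)$.
- There are at most $(J+1)^{4\theta w}\le2^{16\theta\ell w}=2^{\lambda\ell w/2}$ choices of $S$.
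- There are at most $J^w\le2^{\lambda\ell w}\kappa^{-\ell w}$ choices of $U$.
- There are at most $(h+1)^{\tau w}\le2^{\lambda\ell w}$ choices of $\pi$, since $|S|\le h$.

Hence one of them occurs with probability at most $2^{-\lambda\ell w}$. The sum of this bound over $w\ge1$ is $o(1)$. ∎

Next we measure how much of $V$ a vertex set of $H$ really uses. For $0\le i\le c+1$, put $\ell_i=c^{\,i-c-1}\ell$. Call $W\subseteq[J]$ *$i$-narrow* if there is a set $X\subseteq V$ with $|X|\le(1-i/c)k$ such that
$$|T_u\setminus X|\le\ell_i\quad\text{for all but at most } ig \text{ vertices } u\in W .$$
Every set is $0$-narrow, as we may take $X=V$. No set is $(c+1)$-narrow, because the bound on $|X|$ is then negative. Subsets of $i$-narrow sets are $i$-narrow.

The key lemma says that we can always make progress by passing to a neighborhood.

**Lemma 2.6.** *Suppose that $\omega(G)\le\sigma k$ and that no configuration occurs. Let $0\le i\le c$, and let $W$ be $i$-narrow with $t\le|W|\le h$. Then there is a vertex $u\in W$ whose neighbors in $W$ form an $(i+1)$-narrow set.*

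*Proof.* Suppose that there is no such vertex. We construct a configuration that occurs.

Let $X$ witness that $W$ is $i$-narrow, and put
$$W_0=\{u\in W:|T_u\setminus X|\le\ell_i\}.$$
Then $|W\setminus W_0|\le ig\le|W|/4$. Form $S$ by selecting each vertex of $W_0$ independently with probability $\theta$. The sets $T_u$ stay fixed during this experiment.

For each $u\in W_0$, run the following search, starting with $Y=\emptyset$ and $\pi(u)=\emptyset$.

1. If $|Y|>(1-(i+1)/c)k$, stop with success. Otherwise, if $g$ vertices have been inspected, stop with failure.
2. Inspect the first neighbor $u'\in W_0$ of $u$ that this search has not yet inspected and that satisfies $|T_{u'}\setminus Y|>\ell_{i+1}$.
3. If $u'\in S$, add $u'$ to $\pi(u)$ and replace $Y$ by $Y\cup T_{u'}$. In either case return to step 1.

Step 2 is always possible. The neighbors of $u$ in $W$ are not $(i+1)$-narrow, so more than $(i+1)g$ of them satisfy $|T_{u'}\setminus Y|>\ell_{i+1}$. At most $ig$ of these lie outside $W_0$, and fewer than $g$ have been inspected.

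Each vertex added to $\pi(u)$ enlarges $Y$ by more than $\ell_{i+1}$ elements. Thus, at all times,
$$|\pi(u)|\le k/\ell_{i+1}\le\tau. \tag{5}$$
Each inspected vertex lies in $S$ with probability $\theta$, independently of the earlier steps of the same search. Failure requires that at most $\tau$ of $g$ inspected vertices lie in $S$. As $\theta g\ge4\tau$, this has probability at most $e^{-\tau/2}\le\theta$.

The expected value of $|S|$ plus the number of failed searches is therefore at most $2\theta|W|$. Fix an outcome in which this bound holds. Let $U$ consist of the vertices of $W_0\setminus S$ whose search succeeded. Then
$$|U|\ge\left(\tfrac34-2\theta\right)|W|\ge|W|/2\ge t/2,\qquad |S|\le2\theta|W|\le\min\{4\theta|U|,\,h\}.$$
Together with (5), this shows that $(X,S,U,\pi)$ is a configuration.

To see that it occurs, take $u\in U$. The final value of $Y$ in its search is $Y_u$, and success gives $|Y_u|\ge|X|-k/c$. Since $\pi(u)\subseteq W_0$, inequality (5) gives
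$$|Y_u\setminus X|\le(k/\ell_{i+1})\,\ell_i=k/c .$$
Consequently,
$$|X\setminus Y_u|=|X|-|Y_u|+|Y_u\setminus X|\le2k/c .$$
Every element of $B_u$ lies in $X\setminus Y_u$ or in the clique $Y_u\cap\mathrm{com}(Y_u)$. Hence $|B_u|\le(\sigma+2/c)k$.

Finally, $u$ is adjacent to every vertex of $\pi(u)$, so $T_u\subseteq\mathrm{com}(Y_u)$. It follows that
$$|T_u\setminus B_u|=|T_u\setminus X|\le\ell_i\le\ell/c .$$
So the configuration occurs, a contradiction. ∎

We now remove vertices one at a time, as in the container method of Kleitman and Winston [9]. By Lemma 2.6, the recursion has constant depth.

**Proposition 2.7.** *If $\omega(G)\le\sigma k$, then with probability $1-o(1)$, every set of at most $h$ vertices of $H$ contains at most $(h+1)^c\binom{t+c}d$ cliques of size $d$.*

*Proof.* By Lemma 2.5 we may assume that no configuration occurs. We prove the following claim by downward induction on $i=c,\dots,0$: if $W$ is $i$-narrow and $|W|\le h$, then there are at most $(h+1)^{c-i}$ sets, each of size at most $t+c-i$, such that every clique in $W$ lies in one of them.

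For $i=c$, Lemma 2.6 forces $|W|<t$, since no set is $(c+1)$-narrow. The single set $W$ then suffices.

Let $i<c$. While at least $t$ vertices of $W$ remain, use Lemma 2.6 to remove a vertex $u$ whose remaining neighbors form an $(i+1)$-narrow set $W_u$. A clique in $W$ either lies in the final remainder, or it consists of its first removed vertex $u$ and a clique in $W_u$.

So we take the final remainder and, for each removed $u$, the sets supplied by induction for $W_u$, each enlarged by $u$. These sets have the required size. Their number is at most
$$1+h(h+1)^{c-i-1}\le(h+1)^{c-i}.$$
This proves the claim, and the case $i=0$ gives the proposition. ∎

### 2.3 A gap for Minimum $p$-Union

Put
$$p=\binom sd,\qquad p'=(h+1)^c\binom{t+c}d,\qquad \zeta=\frac1{2\log k}.$$
Since $d\le t+c$ and $s=b(t+c)$, we have $p\ge b^d\binom{t+c}d$. By (3), $b^d\ge2h(h+1)^c$, so $p\ge 2hp'$. As $p'\ge h+1$ and $p\le J^d$, we obtain
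$$h(p'+h+1)\le p\le2^{3d\ell}. \tag{6}$$

**Proposition 2.8.** *From $G$ one can construct, in randomized time $2^{O(d\ell)}$, a list $F$ of at most $2^{3d\ell}$ nonempty subsets of $[h]$ such that the following holds with probability $1-o(1)$.*

*(a) If $\omega(G)=k/3$, some $C\subseteq[h]$ with $|C|=O(bk\log k)$ has $\mathrm{in}(C)\ge p$.*

*(b) If $\omega(G)\le\sigma k$, every $C\subseteq[h]$ with $|C|\le(1-\zeta)h$ has $\mathrm{in}(C)\le p'$.*

*Proof.* Construct $H$, and let $D=\lceil\zeta^{-1}\ln(4J)\rceil=O(\ell\log k)$. For each $u\in[J]$, draw $D$ independent uniform elements of $[h]$, and call the resulting set $\Gamma(u)$. For each $d$-clique $Q$ of $H$, put $\bigcup_{u\in Q}\Gamma(u)$ in the list $F$. There are at most $J^d\le2^{3d\ell}$ candidates for $Q$.

For (a), take the clique of size $s$ from Proposition 2.3, and let $C$ be the union of its sets $\Gamma(u)$. Then $\mathrm{in}(C)\ge\binom sd$ and $|C|\le sD=O(bk\log k)$.

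For (b), let $W(C)=\{u:\Gamma(u)\subseteq C\}$. Then $\mathrm{in}(C)$ is exactly the number of $d$-cliques in $W(C)$. The probability that some $C$ of size at most $(1-\zeta)h$ has $|W(C)|\ge h$ is at most
$$2^hJ^h(1-\zeta)^{Dh}\le2^hJ^h(4J)^{-h}=2^{-h}.$$
If there is no such $C$, Proposition 2.7 gives (b). ∎

### 2.4 $\epsilon$-Matrix Bipartition is hard to approximate

To keep the whole gap, we must turn $F$ into a matrix with hardly more than $h$ rows. One additional row is enough. Put $\alpha=(1-\epsilon)/2$, so that a bipartitioning is balanced exactly when each color is used at least $\alpha N$ times.

**Proposition 2.9.** *Let $F$ be a list of nonempty subsets of $[h]$ of total size $N_F$, and let $p,p'$ be positive integers with $p\ge h(p'+h+1)$. Let $N$ and $\alpha N$ be integers with $\alpha N\ge N_F+h(h+1)+p$. In time polynomial in $N$, one can construct a matrix $A$ with $h+1$ rows and $N$ nonzeros such that:*

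*(a) if $\mathrm{in}(C)\ge p$, then $\mathrm{OPT}(A)\le|C|+1$;*

*(b) if $\mathrm{OPT}(A)<h$, then some $C$ with $|C|\le\mathrm{OPT}(A)$ has $\mathrm{in}(C)>p'$.*

*Proof.* The matrix has $h$ *main rows* and one *extra row*. Its columns are of three kinds.

- Each member of $F$ gives a *set column*, with nonzeros in the corresponding main rows.
- There are $z=\lfloor((1-\alpha)N+p-N_F)/h\rfloor$ *full columns*, with nonzeros in all main rows.
- The remaining $N_0=N-N_F-zh$ nonzeros lie in the extra row, each in a column of its own.

Since $1-\alpha\ge\alpha$, these definitions give
$$z\ge h+1,\qquad \alpha N-p\le N_0<\alpha N-p+h .$$

(a) Color red all set columns that lie inside $C$. They hold $R$ nonzeros, where $p\le R\le N_F\le\alpha N$. Color $\alpha N-R\le N_0$ nonzeros of the extra row red as well, and color everything else blue. There are exactly $\alpha N$ red nonzeros, so the result is balanced. No column is cut, and only the rows of $C$ and the extra row can be cut.

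(b) Take a balanced bipartitioning of volume $\mathrm{OPT}(A)<h$, and let $C$ be its set of cut main rows. Some full column is uncut, and by symmetry we may assume that it is blue. Every main row then contains a blue nonzero. Hence all red nonzeros of main rows lie in rows of $C$.

Since $|C|<h$, no full column is entirely red. At most $\mathrm{in}(C)$ set columns are entirely red, and fewer than $h$ columns are cut. Counting the red nonzeros gives
$$\alpha N\le N_0+h\cdot\mathrm{in}(C)+h^2<\alpha N-p+h\big(\mathrm{in}(C)+h+1\big).$$
Thus $h(\mathrm{in}(C)+h+1)>p\ge h(p'+h+1)$, and so $\mathrm{in}(C)>p'$. ∎

This brings us to the main theorem. Call a matrix with $m$ rows *expensive* if
$$\mathrm{OPT}(A)\ge\Big(1-\frac1{\log\log m}\Big)m .$$
By (1), the trivial split of such a matrix is optimal up to a factor $1+o(1)$.

**Theorem 2.10.** *Fix a rational $\epsilon\in[0,1)$ and a constant $\delta>0$. In each case below, no randomized polynomial-time algorithm distinguishes expensive matrices from matrices that satisfy the stated bound on $\mathrm{OPT}(A)$.*

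*(i) Assume randomized Almost-ETH. The bound is*
$$\mathrm{OPT}(A)\le\min\{(\log m)^{3+\delta},\,(\log N)^{1+\delta}\},$$
*and the input may be restricted to $\log N\le(\log m)^{3+\delta}$.*

*(ii) Assume randomized Almost-ETH. The bound is $\mathrm{OPT}(A)\le m^\delta$, and the input may be restricted to $\log N\le(\log m)^{1+\delta}$.*

*(iii) Assume $\mathrm{Hyp}(a)$ for some $a>1/2$. The bound is $\mathrm{OPT}(A)\le(\log m)^K$, where $K$ depends only on $a$.*

*Proof.* Given a formula with $\nu$ clauses, construct $G$ by Theorem 2.1 and $F$ by Proposition 2.8. Choose an even $N$ between $2^{5d\ell}$ and $2^{5d\ell+1}$ such that $\alpha N$ is an integer. We have $N_F\le h2^{3d\ell}$ and $\log h=o(\ell)$. Together with (6), this shows that Proposition 2.9 applies. In time $2^{O(d\ell)}$ we obtain a matrix $A$ with
$$m=h+1,\qquad \log N=\Theta(d\ell).$$

If the formula is satisfiable, parts (a) of the two propositions give, with probability $1-o(1)$,
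$$\mathrm{OPT}(A)=O(bk\log k). \tag{7}$$
If it is unsatisfiable, parts (b) give, with probability $1-o(1)$,
$$\mathrm{OPT}(A)>(1-\zeta)h\ge(1-2\zeta)m=\Big(1-\frac1{\log k}\Big)m .$$
As $m\le2^k$, the matrix is then expensive.

So whenever (7) implies the stated bound, a polynomial-time distinguisher decides 3SAT in randomized time $2^{O(d\ell)}+\nu^{O(1)}$. It remains to choose the parameters. We may assume that $\delta\le1$ is rational. For a small rational $\gamma>0$, take the following values.

| Case | $\ell$ | $d$ | $\log h$ | $b$ |
|---|---|---|---|---|
| (i) | $\lceil k^{2/3}\rceil$ | $\lceil k^{1/3-\gamma}\rceil$ | $\lceil k^{1/3-2\gamma}\rceil$ | $2$ |
| (ii) | $\lceil k^{1-2\gamma}\rceil$ | $\lceil k^{\gamma}\rceil$ | $\lceil k^{1-5\gamma}\rceil$ | $\lceil h^{\delta/2}\rceil$ |
| (iii) | $\lceil k^{1/2+\gamma}\rceil$ | $\lceil k^{2\gamma}\rceil$ | $\lceil k^{\gamma}\rceil$ | $2$ |

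Each row satisfies (3) when $\gamma<1/6$.

(i) Here $d\ell=\Theta(k^{1-\gamma})$. Choose $\gamma$ so that $(3+\delta)(1/3-2\gamma)>1$ and $(1+\delta)(1-\gamma)>1$. Both $(\log m)^{3+\delta}$ and $(\log N)^{1+\delta}$ are then $k^{1+\Omega(1)}$. They exceed the bound (7), and they exceed $\log N$. Since $k\le\nu(\log\nu)^{O(1)}$, the running time is $2^{O(\nu^{1-\gamma/2})}$, contrary to the hypothesis.

(ii) Again $d\ell=\Theta(k^{1-\gamma})$, so the running time is as in (i). The bound (7) is $m^{\delta/2+o(1)}$. Choosing $\gamma$ with $(1+\delta)(1-5\gamma)>1$ ensures that $\log N\le(\log m)^{1+\delta}$.

(iii) Choose $\gamma$ with $1/2+4\gamma\le a$. Then $d\ell=O(k^{1/2+3\gamma})=O(\nu^a)$, and the bound (7) is at most $(\log m)^{2/\gamma}$. ∎

**Corollary 2.11.** *Assume randomized Almost-ETH, and fix a rational $\epsilon\in[0,1)$ and $0<\delta<1/3$. Even on matrices with $\log N\le(\log m)^{3+\delta}$, no randomized polynomial-time algorithm has any of the following guarantees:*

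- *approximation ratio $O(m/(\log N)^{1+\delta})$;*
- *approximation ratio $O(m/(\log m)^{3+\delta})$;*
- *volume at most $2^{O(\mathrm{OPT}(A)^{1/3-\delta})}$.*

*Proof.* Apply Theorem 2.10(i) with $\delta/2$. On the matrices of small optimum, each guarantee produces volume $o(m)$. No bipartitioning of an expensive matrix achieves this while being balanced. ∎

## 3 Approximation algorithm

We now show that the first ratio in Corollary 2.11 becomes attainable at $\delta=0$. The algorithm guesses a random superset of the rows and columns cut by an optimal solution, and contracts the rest. This follows the randomized contraction technique [5]. The count of surviving columns is a form of the sampling lemma of Karger, Klein and Tarjan [8].

### 3.1 Marking and contracting

Discard empty rows and columns. For $0\le q\le1/2$, *mark* every row and column independently with probability $q$.

Link two unmarked rows if some unmarked column has a nonzero in both. The connected components of the unmarked rows are the *blocks*. A column is *crossing* if it has nonzeros in two different blocks, so every crossing column is marked. A bipartitioning *respects the blocks* if, for each block, all nonzeros in its rows have the same color.

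**Lemma 3.1.** *In polynomial time, one can find a balanced bipartitioning that respects the blocks and cuts the fewest non-crossing columns, or report that no balanced bipartitioning respects the blocks.*

*Proof.* Divide the nonzeros into disjoint groups of three kinds.

- A block gives a group, consisting of the nonzeros in its rows and in the non-crossing columns that meet it.
- A column that meets no block is a group.
- Each remaining nonzero lies in a marked row and a crossing column, and is a group by itself.

Each non-crossing column lies in one group, so the cost is a sum over the groups. For each group, we tabulate the least cost for every possible number of red nonzeros.

This is immediate for the last two kinds. For a block, try both colors. Each of its non-crossing columns may give the opposite color to any number of its nonzeros in marked rows, at cost $1$ if that number is positive. A knapsack-type dynamic program over these columns gives the table.

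A second such program combines the groups, and we select the best balanced entry. All tables have at most $N+1$ entries. ∎

A *trial* consists of marking and then applying Lemma 3.1.

**Lemma 3.2.** *Let $M=\mathrm{OPT}(A)$ and $0<q\le1/2$. With probability at least $q^M/2$, a trial returns a balanced bipartitioning of volume at most $2M+6qm$.*

*Proof.* Fix an optimal bipartitioning. With probability $q^M$, all its cut rows and columns are marked. Condition on this event. The optimal bipartitioning then respects the blocks, so the trial cuts at most $M$ non-crossing columns. Apart from these, it cuts only marked rows and crossing columns.

Its volume is therefore at most $2M+\Delta$, where $\Delta$ counts the marked rows and the crossing columns that are uncut in the optimum. The marks of rows and columns that are uncut in the optimum are still independent. The rows contribute at most $qm$ to $\mathbb E[\Delta]$.

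For the columns, fix the row marks. Reveal the undecided column marks one at a time, merging blocks whenever an unmarked column is found. Call a column *active* if it meets at least two current blocks just before its mark is revealed. Blocks only merge, so every column counted by $\Delta$ is active and marked.

An active unmarked column lowers the number of blocks, which happens at most $m$ times. Whether a column is active is determined before its mark is revealed. Hence the expected number of active marked columns is at most $qm/(1-q)\le2qm$.

Thus $\mathbb E[\Delta]\le3qm$. By Markov's inequality, $\Delta\le6qm$ with probability at least $1/2$. ∎

### 3.2 Combining the trials

**Theorem 3.3.** *There is a randomized polynomial-time algorithm that, with probability at least $2/3$, returns a balanced bipartitioning of volume at most*
$$\Big(2+\frac{6m}{\log N}\Big)\mathrm{OPT}(A).$$

*Proof.* Run one trial with $q=0$. For each $j=1,\dots,\lfloor\log N\rfloor$, run $4N$ trials with $q=2^{-j}$. Return the best of these results and the trivial split from (1). Let $M=\mathrm{OPT}(A)$.

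If $M=0$, consider the trial with $q=0$. It has no marked rows or crossing columns, and the optimum respects its blocks. So it returns volume $0$.

If $M>\log N$, the trivial split has ratio at most $(m+1)/\log N$.

Otherwise, consider $j=\lfloor(\log N)/M\rfloor\ge1$ and $q=2^{-j}$. Then
$$q^M\ge\frac1N,\qquad q\le\frac1{j+1}<\frac M{\log N}.$$
By Lemma 3.2, each trial with this $q$ has volume at most $(2+6m/\log N)M$ with probability at least $1/(2N)$. All $4N$ of them fail with probability at most $e^{-2}<1/3$. ∎

By transposing the matrix if necessary, $m$ can be replaced by $\min(m,n)$.

## 4 Conclusions and future work

Under randomized Almost-ETH, the difficulty of sparse matrix bipartitioning extends from finding the exact optimum to almost the whole range of possible volumes. Even when $(\log m)^{3+\delta}$ cuts suffice, no polynomial-time algorithm can guarantee to save a constant fraction of the $m+1$ cuts allowed by the trivial split. Under the same hypothesis, the ratio $O(1+m/\log N)$ of our algorithm cannot be improved by any positive power of $\log N$.

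Three questions remain open. In terms of $m$ alone, the best power of $\log m$ that can be saved lies between $1$ and $3$ under this hypothesis, and we do not know its value. Our reduction is randomized, and removing the randomness appears to require an explicit family of sets satisfying Lemma 2.5. Finally, Theorem 2.10(ii) needs a slightly superpolynomial number of columns. It would be interesting to obtain the gap $m^\delta$ against $(1-o(1))m$ with polynomially many.
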